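\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\Ob}{\mathcal O}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf On transport observer forms for time-reversible systems\\ in any space dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hyperbolic observer canonical form describes certain one-dimensional hyperbolic systems by a transport equation and an integrator chain with output injection. Here the state transformation may depend on time, and the time-reversible systems that reduce to the transport equation alone are characterized. Consider a strongly continuous group on a separable Hilbert space with an admissible output operator. A bounded and boundedly invertible transformation onto one scalar transport equation with admissible time-varying output injection exists if and only if the system is exactly observable and its output operator is not zero-class. The latter means that the observability map on $[0,\eps]$ does not tend to zero in norm as $\eps\to0$. Every transport time above the minimal observability time is attained by a periodic transformation, and no time below it is possible. The measurement is not required to be the outflow of the transport equation. The result covers boundary-observed wave equations in any space dimension under the geometric control condition, as well as a class of hyperbolic PDE--ODE systems, for which the integrator chain disappears.
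\end{abstract}

\section{Introduction}
Observer design is elementary in coordinates in which the plant is a stable system driven by its own output. The observer is then a copy of that system, followed by the inverse change of coordinates \cite{Luenberger}. For hyperbolic equations the natural target is the transport equation, which forgets its initial state in finite time.

Such coordinates are well understood in one space dimension. Starting from \cite{Russell}, the hyperbolic observer canonical form (HOCF) was developed in \cite{Woittennek,Gehring}. Mayer and Woittennek \cite{MW} construct it for two coupled transport equations with an ODE of order $n$ at the boundary. It consists of one transport equation and $n$ integrators. Multivariable controller forms are studied in \cite{Ecklebe}. Backstepping also produces transport targets \cite{VKC}. In particular, Coron, Hu and Olive \cite{CHO} map every exactly controllable system in a class of scalar integro-differential equations onto a transport equation. For the associated minimal times, see \cite{CN,HO}.

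These constructions depend on a finite number of characteristic directions. Methods that apply to arbitrary exactly controllable groups, and hence to waves in several space dimensions, are based on Gramians \cite{Komornik,Nguyen}. They give any exponential decay rate. However, the resulting dynamics remain time-reversible and therefore cannot be those of a transport equation with zero inflow.

This paper determines which time-reversible linear systems are a single scalar transport equation up to output injection, when the transformation and the injection may depend on time. By Theorem~\ref{thm:main}, two conditions are necessary and sufficient. The first is exact observability. The second is that the output operator is not zero-class in the sense of \cite{XLY,JPP}, which is typical of boundary measurements of waves. The space dimension, the number of outputs and the presence of boundary dynamics play no role. The transport time can be any number above the minimal observability time. As consequences, one obtains a finite-time observer whose state is a boundedly invertible image of the plant state and, by duality, a periodic state feedback with transport dynamics in closed loop.

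The form obtained is weaker than the HOCF in three respects. It is time-periodic, the injection is only admissible in the $L^2$ sense, and the measurement need not be the outflow. Section~\ref{sec:example} shows that the time dependence cannot be avoided in general.

Two ideas in the proof come from operator theory. Lemma~\ref{lem:pulse} adapts the almost commuting partitions of unity behind the theorems of Andersen and Larson on continuous nests \cite{Andersen,Larson}. Lemma~\ref{lem:shear} is a quantitative variant of classical factorizations by Whitehead's identity and commutators (cf.\ \cite{BP}). Both lemmas are proved below.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:general} states the theorem, proves necessity, and reduces sufficiency to the construction of an output filter. This filter is built in Section~\ref{sec:construction}. Examples and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:conclusion}.

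\section{Preliminaries \& Notation}\label{sec:prelim}
All Hilbert spaces are real and separable. An isomorphism is a bounded linear bijection. Multiplication by the indicator function of an interval $J$ is denoted by $1_J$, and $P_t:=1_{(-\infty,t)}$. Shifts are written $(\rho_\theta f)(t)=f(t+\theta)$. The standard basis of $\ell^2$ is $(e_\alpha)$, and $[F,G]=FG-GF$.

An operator $V$ between $L^2$-spaces on the time axis is \emph{causal} if $P_tV=P_tVP_t$ for all $t$. Arveson's distance formula \cite{Arveson} is used in the following form. For a Hilbert space $Y$ and a bounded operator $F:L^2([0,\delta])\to L^2([0,\delta],Y)$,
\begin{equation}\label{eq:arveson}
 \inf_{V\text{ causal}}\|F-V\|=\sup_t\|P_tF(\Id-P_t)\|.
\end{equation}
This follows from the usual statement for nest algebras by passing to the complexified direct sum of the two spaces and taking real parts.

\section{General aspects}\label{sec:general}
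\subsection{System class}
Consider the system
\begin{equation}\label{eq:sys}
 \dot x(t)=\A x(t),\qquad y(t)=\C x(t),
\end{equation}
where $\A$ generates a strongly continuous group $S$ on a Hilbert space $X$. The output space $Y$ may be infinite-dimensional. The operator $\C:D(\A)\to Y$ is assumed to be admissible \cite{TW}. Thus $x\mapsto\C S(\bullet)x$ extends to the continuous observability map $\Ob:X\to L^2_{\rm loc}(\R,Y)$.

The system is \emph{exactly observable in time $T$} if $1_{[0,T]}\Ob$ is bounded below. The infimum of these times is the minimal observability time $T_0$. Furthermore, let
\[
 \nu:=\lim_{\eps\downarrow0}\|1_{[0,\eps]}\Ob\|=\inf_{\eps>0}\|1_{[0,\eps]}\Ob\|.
\]
The operator $\C$ is called \emph{zero-class} if $\nu=0$.

A compactly supported $w\in L^2(\R,Y)$ is called a \emph{signal}. Define $\Phi w\in X$ and $w[t]\in X$ by
\[
 \ip{x}{\Phi w}=\ip{\Ob x}{w}\quad(x\in X),\qquad w[t]:=\Phi P_tw.
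\]
Up to the action of the group, $w[t]$ is the state of the dual system with input $w$. For an operator $F$ whose values are signals, $F[t]:=\Phi P_tF$. Time invariance gives
\begin{equation}\label{eq:cov}
 \begin{gathered}
 \Ob S(\theta)=\rho_\theta\Ob,\qquad \Phi\rho_{-\theta}=S(\theta)^*\Phi,\\
 (\rho_{-\theta}w)[t+\theta]=S(\theta)^*w[t].
 \end{gathered}
\end{equation}
If $J$ is a compact interval of length greater than $T_0$, the Gramian $G_J=\Phi1_J\Ob$ is positive and invertible. The operator $\Psi_J:=1_J\Ob G_J^{-1}$ then satisfies
\begin{equation}\label{eq:psi}
 \Phi\Psi_J=\Id,\qquad \Psi_{J+\theta}S(\theta)^*=\rho_{-\theta}\Psi_J .
\end{equation}

\subsection{Definition of the transport observer form}
The target system is
\begin{equation}\label{eq:target}
 \partial_t\eta(\tau,t)=-\partial_\tau\eta(\tau,t)+\bigl(L(t)y(t)\bigr)(\tau),\quad \eta(0,t)=0,
\end{equation}
with a scalar state $\eta(\bullet,t)\in L^2([0,\hat\tau])$. Its free motion is the right shift semigroup $S_0$, and $S_0(\hat\tau)=0$. As in the HOCF, the gain may be unbounded. It is therefore specified through its input maps.

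\begin{definition}
An \emph{injection} is a uniformly bounded family of operators $L(t,s):L^2([s,t],Y)\to L^2([0,\hat\tau])$, $s\le t$, such that
\begin{equation}\label{eq:inj}
 L(t,s)y=L(t,r)y+S_0(t-r)L(r,s)y,\quad s\le r\le t.
\end{equation}
System \eqref{eq:sys} has a \emph{transport observer form of length $\hat\tau$} if there are an injection and isomorphisms $\T(t):X\to L^2([0,\hat\tau])$, $t\in\R$, uniformly bounded together with their inverses, such that every solution satisfies
\begin{equation}\label{eq:form}
 \T(t)x(t)=S_0(t-s)\T(s)x(s)+L(t,s)y,\quad s\le t.
\end{equation}
\end{definition}

Condition \eqref{eq:inj} says that the injection has no memory of its own. It is the standard description of a time-varying admissible input operator \cite{Schnaubelt}. The shift-invariant injections are exactly the maps $y\mapsto\int_s^tS_0(t-r)Ly(r)\,dr$ with $L$ admissible \cite{Weiss}. In particular, the HOCF without integrators is a transport observer form.

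\begin{theorem}\label{thm:main}
Let $\A$ generate a strongly continuous group and let $\C$ be admissible.
\begin{enumerate}
\item[(a)] If \eqref{eq:sys} is exactly observable and $\nu>0$, then it has a transport observer form of every length $\hat\tau>T_0$. The transformation can be chosen strongly continuous, and both the transformation and the injection can be chosen $2\hat\tau$-periodic.
\item[(b)] If \eqref{eq:sys} has a transport observer form of length $\hat\tau$, periodic or not, then it is exactly observable in time $\hat\tau$ and $\nu>0$.
\end{enumerate}
\end{theorem}

Part (b) is immediate. By \eqref{eq:form}, $\T(\hat\tau)S(\hat\tau)=L(\hat\tau,0)1_{[0,\hat\tau]}\Ob$. The left-hand side is invertible, which gives exact observability. Moreover,
\[
 S_0(\eps)\T(0)=\T(\eps)S(\eps)-L(\eps,0)1_{[0,\eps]}\Ob .
\]
If $\nu=0$, the right-hand side is invertible for small $\eps>0$. This is impossible because $S_0(\eps)$ is nilpotent.

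\subsection{Output filters and observer coordinates}
In \cite{MW} the observer coordinates are computed from a finite segment of the output trajectory. The same is done here, with a periodic filter in place of the convolution.

\begin{proposition}\label{prop:filter}
Let $E:L^2(\R)\to L^2(\R,Y)$ be bounded and causal, and let it commute with $\rho_{2\hat\tau}$. Suppose that
\begin{equation}\label{eq:Z}
 Z(t):L^2([t-\hat\tau,t])\to X,\qquad Z(t)\varphi=\Phi P_tE\varphi,
\end{equation}
is an isomorphism for each $t\in[0,2\hat\tau]$, with uniformly bounded inverse. Then the conclusion of Theorem~\ref{thm:main}(a) holds for this $\hat\tau$.
\end{proposition}
\begin{proof}
For $\tau\in[0,\hat\tau]$ define
\begin{align*}
 (L(t,s)y)(\tau)&=(E^*1_{[s,t]}y)(t-\tau),\\
 (\T(t)x)(\tau)&=(Z(t)^*S(-t)x)(t-\tau).
\end{align*}
By causality, $E^*1_{[s,r]}y$ vanishes on $(r,\infty)$. Hence $S_0(t-r)L(r,s)y$ is the function $\tau\mapsto(E^*1_{[s,r]}y)(t-\tau)$ on all of $[0,\hat\tau]$. This proves \eqref{eq:inj}.

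The signal $P_tE\varphi$ in \eqref{eq:Z} is supported in $[t-\hat\tau,t]$. Every solution therefore satisfies $\T(t)x(t)=L(t,s')y$ for all $s'\le t-\hat\tau$. With $s'=s-\hat\tau$, \eqref{eq:form} follows from \eqref{eq:inj}. Periodicity follows from \eqref{eq:cov}, and it extends the bounds on $\T(t)^{\pm1}$ from one period to $\R$. Finally, $P_t$, $S(t)$ and the shifts are strongly continuous in $t$, and so is $\T$.
\end{proof}

\section{Transport observer form for time-reversible systems}\label{sec:construction}
This section constructs the operator $E$ under the assumptions of Theorem~\ref{thm:main}(a). Fix $T_1\in(T_0,\hat\tau)$ and $\gamma=(\hat\tau-T_1)/6$. Choose an integer $N\ge46$ with $\delta:=\hat\tau/N\le\gamma/2$, and put
\[
 p=N-2,\qquad \Theta=2\hat\tau=2N\delta,\qquad H=L^2([0,\delta]).
\]
The time axis is divided into the \emph{slots} $I_k=[t_k,t_{k+1}]$, where $t_k=k\delta$.

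The plan is as follows. Since $\nu>0$, very short signals produce states of order one. They are used to write the restriction of $\varphi$ to a slot into $X$, almost instantaneously. This information is kept readable for $p$ slots and is then erased in the same way. The stored information fills only a proper subspace of $X$. A small additional signal therefore steers the state into a complement of that subspace. After the erasure only this small part remains, and the two oldest slots account for the whole complement.

Three lemmas are needed: one for writing, one for storing, and one for making the coordinates of the complement periodic.

\subsection{Almost instantaneous operators}
\begin{lemma}\label{lem:pulse}
For every $\eps>0$ there are intervals $\Delta_\alpha\subset[0,\delta]$, $\alpha\in\mathbb N$, and an isometry $\Xi:H\to\ell^2$ with the following property. If $U:\ell^2\to L^2([0,\delta],Y)$ is bounded and each $Ue_\alpha$ is a unit vector supported in $\Delta_\alpha$, then $\|[P_t,U\Xi]\|\le\eps$ for all $t$.
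\end{lemma}
\begin{proof}
Let $\Pi_0$ be the orthogonal projection of $H$ onto the constants. For $m\ge1$ let $\Pi_m$ project onto the Haar functions whose support has length $2^{1-m}\delta$. On each level, at most one Haar function is cut by $t$. Estimating its product with a coarser basis function by their $L^1$ and $L^\infty$ norms gives
\[
 \|\Pi_mP_t\Pi_{m'}\|\le2^{(1-|m-m'|)/2},\qquad m\ne m'.
\]
Let $a$ be a finitely supported sequence with Lipschitz constant $\lambda$. The commutator of $P_t$ and $\sum_ma(m)\Pi_m$ has the blocks $(a(m')-a(m))\Pi_mP_t\Pi_{m'}$. By the Schur test, its norm is at most an absolute constant times $\lambda$.

Choose integers $0=m_1<m_2<\dots$. On $[m_l,m_{l+1}]$ put $(a_l,a_{l+1})=(\cos\vartheta,\sin\vartheta)$, where $\vartheta$ increases linearly from $0$ to $\pi/2$, and let all other $a_{l'}$ vanish there. The finite-rank self-adjoint operators $\Xi_l=\sum_ma_l(m)\Pi_m$ satisfy $\sum_{l\ge1}\Xi_l^2=\Id$. If the gaps $m_{l+1}-m_l$ are large enough, then
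\[
 \|[P_t,\Xi_l]\|\le\eps2^{-l-1}\quad\text{for all }t.
\]
For each $l$ choose a dyadic partition of $[0,\delta]$ so fine that the functions in the range of $\Xi_l$ are constant on each cell $\Delta$, and $\|1_\Delta\Xi_l\|\le\eps2^{-l-2}$. Let $\alpha$ enumerate the pairs $(l,\Delta)$ and put $\Delta_\alpha=\Delta$. With $\chi_\Delta$ the $L^2$-normalized indicator function of $\Delta$, the formula $(\Xi\varphi)_\alpha=\ip{\Xi_l\varphi}{\chi_\Delta}$ defines an isometry.

One has $U\Xi=\sum_lU_l\Xi_l$ strongly, where $U_l=\sum_\Delta\ip{\bullet}{\chi_\Delta}Ue_{(l,\Delta)}$. Each $U_l$ is a contraction that acts cell by cell. If $\Delta$ is the cell containing $t$, then
\[
 [P_t,U_l\Xi_l]=[P_t,U_l]1_\Delta\Xi_l+U_l[P_t,\Xi_l].
\]
This has norm at most $\eps2^{-l}$. Summation over $l$ completes the proof.
\end{proof}

\subsection{Signals that return to rest}
\begin{lemma}\label{lem:relay}
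Let $J=[a,b]$ with $b-a\ge T_1+2\gamma$. Let $I\subset[a+\gamma,b-\gamma]$ be a compact interval of length at most $\gamma/2$. Then there are weakly null sequences $w_i\in L^2(J,Y)$ and $f_i\in X$ with
\[
 \Phi w_i=0,\qquad \ip{f_i}{w_i[t]}\ge1\quad\text{for all }t\in I.
\]
\end{lemma}
\begin{proof}
Choose unit vectors $v_i\in L^2([0,1/i],Y)$ with $\|\Phi v_i\|\ge\nu/2$. They are weakly null because their supports shrink. With $K=[\gamma,\gamma+T_1]$ put
\[
 \tilde f_i=G_K^{-1}\Phi v_i,\qquad \tilde w_i=v_i-1_K\Ob\tilde f_i .
\]
Both sequences are weakly null, and $\Phi\tilde w_i=0$. Let $\mu_i$ be the measure on $K$ with density $\|(\Ob\tilde f_i)(t)\|^2$. Then
\[
 \ip{\tilde f_i}{\tilde w_i[t]}=\mu_i([t,\infty)),\qquad t\ge1/i .
\]
The total masses $\ip{\Phi v_i}{G_K^{-1}\Phi v_i}$ lie between two positive constants. After passing to a subsequence, $\mu_i$ converges weakly to a measure $\mu\ne0$. Let $\beta\in K$ be the largest point of its support. Then
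\[
 \liminf_i\mu_i((\beta-\tfrac\gamma4,\infty))>0,\qquad \mu_i([\beta+\tfrac\gamma4,\infty))\to0 .
\]
So for some $c>0$ and all large $i$, one has $\ip{\tilde f_i}{\tilde w_i[t]}\ge c$ on $[\gamma/4,\beta-\gamma/4]$. Moreover, the norm of $\tilde w_i$ on $[\beta+\gamma/4,\infty)$ tends to zero.

Let $r=\max\{a,\max I-\beta+\gamma/4\}$. The assumptions and $\gamma\le\beta\le\gamma+T_1$ give
\[
 [r,r+\beta+\tfrac\gamma4]\subset J,\qquad I\subset[r+\tfrac\gamma4,r+\beta-\tfrac\gamma4].
\]
Hence $\hat w_i=1_J\rho_{-r}\tilde w_i$ satisfies $\|\Phi\hat w_i\|\to0$. Put
\[
 w_i=\hat w_i-\Psi_J\Phi\hat w_i,\qquad f_i=\tfrac2cS(-r)\tilde f_i .
\]
Then $\Phi w_i=0$, and \eqref{eq:cov} gives $\ip{f_i}{w_i[t]}\ge2-o(1)$ uniformly on $I$. It remains to discard finitely many terms.
\end{proof}

\subsection{Products of companion operators}
For a bounded operator $B$ on $H$ let
\[
 \Omega(B)=\begin{pmatrix}B&\Id\\-\Id&0\end{pmatrix}.
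\]
\begin{lemma}\label{lem:shear}
Every isomorphism $\Gamma$ of $H^2=H\oplus H$ can be written as $\Omega(B_0)\cdots\Omega(B_{2N-1})$. If $\|\Gamma^{\pm1}\|\le M$, the norms $\|B_j\|$ can be bounded in terms of $M$ alone.
\end{lemma}
\begin{proof}
Call the operators $\left(\begin{smallmatrix}\Id&B\\0&\Id\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}\Id&0\\B&\Id\end{smallmatrix}\right)$ \emph{shears}. They equal $-\Omega(-B)\Omega(0)$ and $-\Omega(0)\Omega(B)$, respectively. Since $N\ge46$ and $\Gamma$ may be replaced by $(-1)^N\Gamma$, it suffices to write $\Gamma$ as a product of $46$ shears. All operators below are bounded in terms of $M$.

Write $\Gamma(0,k)=(ak,bk)$, so that $a^*a+b^*b\ge M^{-2}$. Split the spectrum of $a^*a$ at $M^{-2}/2$. This yields an infinite-dimensional closed subspace $K\subset H$ on which $a$ or $b$ is bounded below by $1/(2M)$. When one component is bounded below on $K$, a shear can replace the other by any bounded linear function of $k\in K$. Replace the first component by $k$ if necessary, then the second by $k$, and then the first by $0$. This gives a product $\Sigma_1$ of three shears such that $\Sigma_1\Gamma$ is the identity on $0\oplus K$.

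Split $H=H_1\oplus H_2$ into infinite-dimensional subspaces. Let $j_1,j_2$ be isometries of $H$ with ranges $H_1$ and $K$. For $x\in H_2$, $h\in H$ and $z=x+j_1h$, the steps
\[
 (x,h)\mapsto(z,h)\mapsto(z,j_2z)\mapsto(0,j_2z)
\]
are shears with $B=j_1$, $j_2-j_1^*$ and $-j_2^*$. Let $\Sigma_2$ be their composition. Then $\Sigma_2^{-1}\Sigma_1\Gamma\Sigma_2$ is the identity on $H_2\oplus H$. It is thus a shear times $\diag(g,\Id)$, where, with respect to $H_1\oplus H_2$,
\[
 g=\begin{pmatrix}\Id&0\\ c&\Id\end{pmatrix}\begin{pmatrix}g_1&0\\0&\Id\end{pmatrix}.
\]
Both factors have the form $dqd^{-1}q^{-1}$. For the first, take $d=\diag(\Id,2\,\Id)$ and let $q$ be the factor itself. For the second, identify $H$ with $\bigoplus_{i\in\mathbb Z}H_1$ so that $H_1$ is the summand $i=0$. Let $q$ be the shift $i\mapsto i+1$, and let $d$ act as $g_1$ for $i\ge0$ and as the identity for $i<0$.

With $D(d)=\diag(d,d^{-1})$ one has
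\[
 \diag(dqd^{-1}q^{-1},\Id)=D(d)D(q)D(d^{-1}q^{-1}).
\]
Finally, $D(d)=\omega(d)\omega(-\Id)$, where
\[
 \omega(d)=\begin{pmatrix}\Id&d\\0&\Id\end{pmatrix}\begin{pmatrix}\Id&0\\-d^{-1}&\Id\end{pmatrix}\begin{pmatrix}\Id&d\\0&\Id\end{pmatrix}.
\]
The total number of shears is $9+1+36=46$.
\end{proof}

\subsection{Storage subspaces}
Let $J_k=[t_{k+1},t_{k+p}]$. Its length is $\hat\tau-3\delta\ge T_1+4\gamma$. Let $J_k'$ be obtained from $J_k$ by removing a piece of length $2\gamma$ at each end, and write $\Psi_k=\Psi_{J_k'}$.

In accordance with \eqref{eq:cov}, families of operators are called \emph{periodic} if
\begin{gather*}
 F_{k+2N}=\rho_{-\Theta}F_k,\qquad h_{k+2N}=S(\Theta)^*h_k,\\
 R_{k+2N}=R_kS(-\Theta)^*.
\end{gather*}
Here $F_k$ maps $H$ to signals, $h_k$ maps $H$ to $X$, and $R_k$ maps $X$ to a power of $H$. From now on, $O(\cdot)$ refers to operator norms for indices and times in a fixed bounded range. The constants may depend on the system, $\hat\tau$, $T_1$ and $N$. They do not depend on the small parameters $\eps$ and $\kappa$.

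\begin{proposition}\label{prop:memory}
For all small $\eps>0$ there are periodic families of operators of norm $O(1)$,
\begin{gather*}
 V_k:H\to L^2(I_k,Y),\qquad W_k:H\to L^2(J_k,Y),\\
 R_j:X\to H^p,
\end{gather*}
such that the following holds with $h_k=\Phi V_k$ and $m_k(t)=h_k+W_k[t]$.
\begin{enumerate}
\item[(i)] $\rho_{t_k}V_k$ is causal, and $V_k[t]=h_kP_{t-t_k}+O(\eps)$ for $t\in I_k$.
\item[(ii)] $m_k(t_{k+1})=h_k$ and $m_k(t_{k+p})=h_{k+p}$.
\item[(iii)] For $t\in I_j$ let
\[
 \M_j(t)=\bigl(h_j,m_{j-1}(t),\dots,m_{j-p+1}(t)\bigr):H^p\to X .
\]
Then $R_j\M_j(t)$ is invertible, and its inverse is $O(1)$.
\item[(iv)] $\ker R_j$ is infinite-dimensional.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Step 1: choice of signals.} Take $\Xi$ and $\Delta_\alpha$ from Lemma~\ref{lem:pulse}. For each $k=0,\dots,2N-1$, countably many items of two kinds are chosen. Each item comes with finitely many signals and test vectors.

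For each $\alpha$, a \emph{pulse of slot $k$} is chosen. This is a unit vector $v\in L^2(t_k+\Delta_\alpha,Y)$ with
\[
 \|\Phi v\|\ge c_*:=\nu\Big/\Bigl(2\sup_{|t|\le\Theta}\|S(t)\|\Bigr).
\]
By \eqref{eq:cov} there is a sequence of candidates with shrinking supports, which is weakly null. The signals of the pulse are $v$, $\Psi_k\Phi v$ and $\Psi_{k-p}\Phi v$. Its test vector is $\Phi v$.

For each slot $I_j$ that meets $J_k'$ and each $\alpha\in\mathbb N$, a \emph{relay of type $(k,j)$} is chosen. This is a pair $(w,f)$ from the sequence that Lemma~\ref{lem:relay} provides for $J=J_k$ and $I=I_j$. These finitely many sequences are fixed independently of $\eps$. The signal of the relay is $w$ and its test vector is $f$.

The periodic copies $\rho_{\mp\Theta}w$ of all signals and $S(\mp\Theta)f$ of all test vectors are attached to the same item.

Number all items by $1,2,\dots$. They can be chosen successively such that
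\begin{equation}\label{eq:orth}
 |\ip{w}{w'}|+|\ip{f}{f'}|+\sup_t|\ip{f}{w'[t]}|\le\eps2^{-i-i'}
\end{equation}
whenever $w,f$ belong to item $i$ and $w',f'$ belong to an item $i'\ne i$. Indeed, the signals and test vectors of the candidates for a new item are weakly null. All signals are supported in one bounded interval $J$, and $\ip{f}{w[t]}=\ip{P_t1_J\Ob f}{w}$. For the finitely many $w$ and $f$ already chosen, the sets $\{w[t]:t\in\R\}$ and $\{P_t1_J\Ob f:t\in\R\}$ are compact. Weak convergence is uniform on compact sets, so every sufficiently late candidate satisfies \eqref{eq:orth}.

A matrix with entries bounded by $\eps2^{-i-i'}$ has norm at most $\eps$. This fact is used repeatedly below.

\emph{Step 2: the operators.} Let $U_k$ map $e_\alpha$ to the $\alpha$-th pulse of slot $k$. By \eqref{eq:orth}, $U_k^*U_k=\Id+O(\eps)$. Lemma~\ref{lem:pulse} and \eqref{eq:arveson} give an operator $V_k=U_k\Xi+O(\eps)$ for which $\rho_{t_k}V_k$ is causal. It satisfies $P_tV_k=V_kP_{t-t_k}+O(\eps)$, which proves (i). Put $g_k=(\Phi U_k\Xi)^*$.

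Fix an orthonormal basis $(\psi_\alpha)$ of $H$. With $(w_\alpha,f_\alpha)$ the relays of type $(k,j)$, define
\[
 W_{k,j}\psi_\alpha=w_\alpha,\qquad g_{k,j}x=\textstyle\sum_\alpha\ip{f_\alpha}{x}\psi_\alpha .
\]
Both operators are $O(1)$ by \eqref{eq:orth}, and $\Phi W_{k,j}=0$. Extend all these families periodically, shifting $k$ and $j$ together, and set
\[
 W_k=\Psi_k(h_{k+p}-h_k)+\textstyle\sum_jW_{k,j}.
\]
By \eqref{eq:psi}, this family is periodic and satisfies (ii).

The first component of $R_j$ is $g_j$. For $j-p<k<j$, the component corresponding to $m_k$ is
\[
 \begin{cases}
 g_{k,j}&\text{if $I_j$ meets $J_k'$,}\\
 g_k&\text{if $I_j$ lies strictly to the left of $J_k'$,}\\
 g_{k+p}&\text{if $I_j$ lies strictly to the right of $J_k'$.}
 \end{cases}
\]

\emph{Step 3: invertibility.} By periodicity, let $0\le j<2N$. Up to $O(\eps)$, the first row and column of $R_j\M_j(t)$ are formed with the test vectors and signals of the pulses of slot $j$. The row and column belonging to $k$ are formed with those of the pulses of slots $k$ and $k+p$ and of the relays of types $(k,\bullet)$. The slot numbers that occur are $j-p+1,\dots,j+p-1$, each once, and they are distinct modulo $2N$. A row and a column with different indices therefore have no item in common. By \eqref{eq:orth}, all off-diagonal blocks are $O(\eps)$.

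For the diagonal blocks, \eqref{eq:orth} first gives
\begin{equation}\label{eq:gh}
 g_kh_k=\Xi^*\diag\bigl(\|\Phi U_ke_\alpha\|^2\bigr)\Xi+O(\eps),\quad 0\le k<2N.
\end{equation}
The first term is at least $c_*^2\,\Id$, and $g_kh_k$ depends only on $k$ modulo $2N$. This settles the first block. To the left of $J_k'$ one has $m_k(t)=h_k+\sum_{j'}W_{k,j'}[t]$, so $g_km_k(t)=g_kh_k+O(\eps)$. To the right of $J_k'$ the same holds with $h_{k+p}$ and $g_{k+p}$. In the remaining case,
\[
 g_{k,j}m_k(t)=\diag\bigl(\ip{f_\alpha}{w_\alpha[t]}\bigr)+O(\eps),
\]
and the diagonal entries are at least $1$ on $I_j$. Thus $R_j\M_j(t)$ differs by $O(\eps)$ from a self-adjoint operator that is at least $\min\{1,c_*^2\}\Id$. This proves (iii).

The pulses of slot $j+p$ do not occur in $R_j$, so $R_jh_{j+p}=O(\eps)$. By \eqref{eq:gh}, $h_{j+p}$ is bounded below uniformly in $\eps$. Hence
\[
 \bigl(\Id-\M_j(t_j)(R_j\M_j(t_j))^{-1}R_j\bigr)h_{j+p}
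\]
is injective for small $\eps$. Its range lies in $\ker R_j$, which proves (iv).
\end{proof}

\subsection{Parametrization of a complement}
For $t\in I_j$ let $X_t$ be the range of $\M_j(t)$. By (ii), $\M_j(t_{j+1})$ and $\M_{j+1}(t_{j+1})$ have the same columns in different order, so $X_t$ is well defined at the ends of the slots. By (iii), $X$ is the topological direct sum of $X_t$ and $\ker R_j$.

Define $D_j:X\to L^2(I_j,Y)$ by
\[
 D_j=1_{I_j}\,(0,W_{j-1},\dots,W_{j-p+1})\,(R_j\M_j(t_j))^{-1}R_j .
\]
For $t\in I_j$, the operator $\Id+D_j[t]$ is the identity on $\ker R_j$ and maps $\M_j(t_j)b$ to $\M_j(t)b$ for all $b\in H^p$. It is therefore an isomorphism, and both it and its inverse are $O(1)$. Define $\U(t)$ for all $t\in\R$ by
\begin{equation}\label{eq:flow}
 \U(0)=\Id,\qquad \U(t)=(\Id+D_j[t])\,\U(t_j),\quad t\in I_j .
\end{equation}
Then $\U(t)^{\pm1}=O(1)$ and $\U(t)X_0=X_t$. Put $\Lambda=\U(\Theta)^{-1}S(\Theta)^*$. Since $D_{j+2N}S(\Theta)^*=\rho_{-\Theta}D_j$ and $X_\Theta=S(\Theta)^*X_0$,
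\begin{equation}\label{eq:monodromy}
 \U(t+\Theta)\Lambda=S(\Theta)^*\U(t),\qquad \Lambda X_0=X_0 .
\end{equation}

By (iv) there is an isometry $\iota$ of $H^2$ onto $\ker R_0$. Let $\pi:X\to H^2$ be defined by $\pi\iota=\Id$ and $\ker\pi=X_0$. By (iii), $\pi=O(1)$. The operator $\Gamma=\pi\Lambda\iota$ is invertible, with $\pi\Lambda=\Gamma\pi$ and $\Gamma^{\pm1}=O(1)$. Lemma~\ref{lem:shear} gives
\[
 \Gamma=\Omega(B_0)\cdots\Omega(B_{2N-1}),\qquad B_j=O(1).
\]
Set $B_{j+2N}=B_j$, $\Gamma_0=\Id$ and $\Gamma_{j+1}=\Gamma_j\Omega(B_j)$ for all $j\in\mathbb Z$. Then $\Gamma_j^{\pm1}=O(1)$ and $\Gamma_{j+2N}=\Gamma\Gamma_j$. Let $\bar c_j:H\to H^2$ be the first column of $\Gamma_j$. The structure of $\Omega$ implies
\begin{equation}\label{eq:rec}
 \Gamma_j=(\bar c_j,\bar c_{j-1}),\qquad \bar c_j=\bar c_{j-1}B_{j-1}-\bar c_{j-2}.
\end{equation}
Finally, define $c_j:H\to X$ by $c_j=\iota\bar c_j$ for $0\le j<2N$ and by $c_{j+2N}=\Lambda c_j$ for all $j$. Then $\pi c_j=\bar c_j$ for all $j$.

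\subsection{State transform}
The proof of Theorem~\ref{thm:main}(a) can now be completed. Let
\[
 F_k=\Bigl(\Psi_k\U(t_{k+p})+\sum_{j=k+p}^{k+N}D_j\U(t_j)\Bigr)c_{k+p}.
\]
This family is $O(1)$, and it is periodic by \eqref{eq:psi} and \eqref{eq:monodromy}. Its signals vanish before $t_{k+1}$. By \eqref{eq:flow},
\begin{equation}\label{eq:F}
 F_k[t]=\U(t)c_{k+p},\qquad t_{k+p}\le t\le t_{k+N+1}.
\end{equation}
For $\kappa\in(0,1)$ define
\begin{equation}\label{eq:E}
 E_k=V_k+W_k-V_{k+p}+\kappa F_k,\qquad E\varphi=\sum_{k\in\mathbb Z}E_k\varphi_k,
\end{equation}
where $\varphi_k=\varphi(t_k+\bullet)\in H$. The signals $E_k\varphi_k$ are supported in $[t_k,t_{k+N+1}]$ and coincide with $V_k\varphi_k$ on $I_k$. Hence $E$ is bounded and causal, and it commutes with $\rho_\Theta$. By Proposition~\ref{prop:filter}, only the invertibility of $Z(t)$ remains to be shown.

Let $t\in I_j$ with $0\le j<2N$. Put $Q=P_{t-t_j}$ and $Q'=\Id-Q$ on $H$. A function $\varphi\in L^2([t-\hat\tau,t])$ has the components
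\[
 \varphi_j\in QH,\quad \varphi_{j-1},\dots,\varphi_{j-p-1}\in H,\quad \varphi_{j-p-2}\in Q'H,
\]
and $Z(t)\varphi=\sum_kE_k[t]\varphi_k$. Properties (i), (ii) and equation \eqref{eq:F} yield
\begin{align*}
 E_j[t]&=h_jQ+O(\eps),\\
 E_k[t]&=m_k(t)+O(\kappa),\qquad j-p<k<j,\\
 E_{j-p}[t]&=h_jQ'+\kappa\,\U(t)c_j+O(\eps),\\
 E_{j-p-1}[t]&=\kappa\,\U(t)c_{j-1},\\
 E_{j-p-2}[t]&=\kappa\,\U(t)c_{j-2}.
\end{align*}
Introduce the variables
\begin{align*}
 b&=(\varphi_j+Q'\varphi_{j-p},\ \varphi_{j-1},\dots,\varphi_{j-p+1}),\\
 a_1&=\kappa(Q\varphi_{j-p}-\varphi_{j-p-2}),\qquad a_2=\kappa\varphi_{j-p-1}.
\end{align*}
The map $\varphi\mapsto(b,a_1,a_2)$ is an isomorphism onto $H^p\oplus H^2$, and its inverse has norm at most $1/\kappa$. In these variables,
\begin{equation}\label{eq:pert}
 Z(t)=Z_0(t)+O(\kappa+\eps/\kappa),
\end{equation}
where
\begin{multline*}
 Z_0(t)(b,a_1,a_2)=\M_j(t)b\\
 +\U(t)\bigl(c_jQa_1-c_{j-2}Q'a_1+c_{j-1}a_2\bigr).
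\end{multline*}

Consider the equation $Z_0(t)(b,a_1,a_2)=x$ for a given $x\in X$. Apply $\pi\,\U(t)^{-1}$, whose kernel is $X_t$. By \eqref{eq:rec}, the result is
\[
 \Gamma_j\begin{pmatrix}a_1\\a_2-B_{j-1}Q'a_1\end{pmatrix}=\pi\,\U(t)^{-1}x .
\]
This equation has a unique solution $(a_1,a_2)$, of norm $O(1)\|x\|$. After its contribution is subtracted from $x$, the remainder lies in $X_t$. By (iii) it equals $\M_j(t)b$ for a unique $b$, again of norm $O(1)\|x\|$.

Thus $Z_0(t)$ is an isomorphism and $Z_0(t)^{-1}=O(1)$. Choose $\kappa=\sqrt\eps$ and then $\eps$ sufficiently small. By \eqref{eq:pert} and a Neumann series, $Z(t)$ is an isomorphism whose inverse is bounded uniformly in $t\in[0,\Theta]$. Theorem~\ref{thm:main} is proved.

\subsection{Inputs, observers and state feedback}
\begin{corollary}\label{cor:observer}
Let \eqref{eq:sys} satisfy the assumptions of Theorem~\ref{thm:main}(a) and be the autonomous part of a well-posed time-invariant linear system with input $u$. Let $\hat\tau>T_0$. Then \eqref{eq:form} holds with an additional term $L_u(t,s)u$, where $L_u$ is an injection. For any initial time $s$ and any initial guess $\hat\eta(\bullet,s)$, the observer
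\begin{align*}
 \hat\eta(\bullet,t)&=S_0(t-s)\hat\eta(\bullet,s)+L(t,s)y+L_u(t,s)u,\\
 \hat x(t)&=\T(t)^{-1}\hat\eta(\bullet,t)
\end{align*}
satisfies $\hat x(t)=x(t)$ for $t\ge s+\hat\tau$.
\end{corollary}
\begin{proof}
The expression $\T(t)x(t)-S_0(t-s)\T(s)x(s)-L(t,s)y$ is linear in $(x(s),u)$ and vanishes for $u=0$. It therefore has the form $L_u(t,s)u$, and \eqref{eq:inj} for $L_u$ follows by telescoping. Well-posedness bounds $L_u(t,s)$ uniformly for $t-s\le\hat\tau$, and \eqref{eq:inj} extends this bound to all $s\le t$. The error $\hat\eta(\bullet,t)-\T(t)x(t)$ evolves by $S_0$.
\end{proof}

\begin{corollary}
Consider $\dot x=\A x+\B u$, where the dual pair $(\A^*,\B^*)$ satisfies the assumptions of Theorem~\ref{thm:main}(a), and let $\hat\tau$ exceed its minimal observability time. Then there are inputs $u_{s,x_s}\in L^2([s,\infty))$, linear in $x_s$ and of norm at most a constant times $\|x_s\|$, with the following properties. The solution with $x(s)=x_s$ satisfies
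\[
 x(t)=\T_c(t)^{-1}S_0(t-s)\T_c(s)x_s,\qquad t\ge s,
\]
where the isomorphisms $\T_c(t)$ are $2\hat\tau$-periodic and uniformly bounded together with their inverses. Moreover, the inputs are of state feedback type, i.e., $u_{s,x_s}=u_{t,x(t)}$ on $[t,\infty)$.
\end{corollary}
\begin{proof}
Construct $E$ and $Z$ for the dual pair, so that $\Phi w=\int S(r)\B w(r)\,dr$. For $\varphi\in L^2([-s-\hat\tau,-s])$ and $t\ge s$, the functions
\[
 u(t)=(E\varphi)(-t),\qquad x(t)=-S(t)\Phi P_{-t}E\varphi
\]
solve the system. By causality, $x(t)=-S(t)Z(-t)P_{-t}\varphi$. Hence exactly one $\varphi$ gives $x(s)=x_s$. Restarting at time $t$ replaces $\varphi$ by $P_{-t}\varphi$, which does not change the input after $t$. The coordinates $(\T_c(t)x(t))(\tau)=\varphi(\tau-t-\hat\tau)$ evolve by $S_0$. Periodicity and the bounds follow as in Proposition~\ref{prop:filter}.
\end{proof}

\section{Examples}\label{sec:example}
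The condition $\nu>0$ can be checked with a boundary layer. Suppose that for all large $\lambda$ there is $x_\lambda\in D(\A)$ with
\begin{equation}\label{eq:layer}
 \|\C x_\lambda\|\ge1,\qquad \|(\lambda-\A)x_\lambda\|\le M\sqrt\lambda .
\end{equation}
Split the integral $\C x_\lambda=\int_0^\infty e^{-\lambda t}(\Ob(\lambda-\A)x_\lambda)(t)\,dt$ at $t=\eps$. The second part tends to zero as $\lambda\to\infty$. The Cauchy--Schwarz inequality for the first part then gives $1\le M\|1_{[0,\eps]}\Ob\|/\sqrt2$. Hence $\nu\ge\sqrt2/M$.

\subsection{Hyperbolic PDEs with boundary dynamics}
The class treated in \cite{MW} is
\begin{align*}
 \partial_zx^\mp\mp\sigma^\mp(z)\partial_tx^\mp&=\mu^\mp(z)x^\pm,\qquad z\in[0,1],\\
 \dot\xi(t)&=\mathbf F\xi(t)+\mathbf gx^-(0,t),\\
 x^+(0,t)&=\mathbf c_0^\intercal\xi(t)+q_0x^-(0,t),\\
 x^-(1,t)&=q_1x^+(1,t)+\bar b_1u(t),\\
 y(t)&=m^+x^+(1,t)+d_1u(t).
\end{align*}
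The coefficients are continuous, $\sigma^\mp>0$, $q_0m^+\ne0$, and the pair $(\mathbf F,\mathbf c_0^\intercal)$ is observable. The system is well posed on $L^2([0,1],\R^2)\times\R^n$ by the method of characteristics \cite[Prop.~1]{MW}. Let $\tau^\mp=\int_0^1\sigma^\mp(z)\,dz$.

First let $q_1=1$ and $u=0$. Both reflections can be inverted, so the system generates a group. The parametrization by boundary values \cite[Sec.~IV]{MW} expresses $x^\mp(z,t)$ through shifts and convolutions of $y$ on $[t-\tau^-,t+\tau^+]$. For $T>\tau^-+\tau^+$, the norm of $y$ in $L^2([0,T])$ therefore bounds $x^\mp(z,\bullet)$ in $L^2([\tau^-,T-\tau^+])$, uniformly in $z$. By observability of the ODE it also bounds $\xi$ on that interval. Since $S$ is a group, this implies $T_0\le\tau^-+\tau^+$. Condition \eqref{eq:layer} holds for $\xi=0$ and $x^\mp=\chi(\lambda(1-z))/m^+$, where $\chi$ is smooth and compactly supported with $\chi(0)=1$.

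For arbitrary $q_1$ and $u$, the quantities $x^-(1,t)-x^+(1,t)$ and $m^+x^+(1,t)$ are linear combinations of $y(t)$ and $u(t)$. They can be treated as the input and the output of the system just considered, and Corollary~\ref{cor:observer} applies. Thus, for every $\hat\tau>\tau^-+\tau^+$, the PDE--ODE system is isomorphic to a single transport equation of length $\hat\tau$ with injection of $y$ and $u$. In contrast to the HOCF, no integrators remain. This includes the string--mass--spring system of \cite{MW} with any $\hat\tau>2$.

\subsection{Wave equation in several space dimensions}
Let $\mathcal D\subset\R^d$ be a bounded smooth domain and let $\Sigma\subset\partial\mathcal D$ be relatively open and nonempty. Consider
\[
 \partial_t^2w=\Delta w\ \text{ in }\mathcal D,\qquad w|_{\partial\mathcal D}=0,\qquad y=\partial_{\mathbf n}w|_\Sigma,
\]
with state $(w,\partial_tw)\in H_0^1(\mathcal D)\times L^2(\mathcal D)$ and $Y=L^2(\Sigma)$. The system generates a group and the output operator is admissible \cite[Ch.~7]{TW}. Condition \eqref{eq:layer} holds for $x_\lambda=(w_\lambda,0)$ with
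\[
 w_\lambda(z)=\lambda^{-1}\chi\bigl(\lambda\operatorname{dist}(z,\partial\mathcal D)\bigr),
\]
where $\chi$ is smooth and compactly supported, $\chi(0)=0$ and $\chi'(0)=|\Sigma|^{-1/2}$. Indeed, $\|w_\lambda\|_{H^1}$ is of order $\lambda^{-1/2}$ and $\|\Delta w_\lambda\|_{L^2}$ is of order $\lambda^{1/2}$.

Consequently, the wave equation has a transport observer form if and only if it is exactly observable from $\Sigma$. This is the case under the geometric control condition of Bardos, Lebeau and Rauch \cite{BLR}, and then any $\hat\tau$ above the geometric control time is possible. For the unit ball with $\Sigma=\partial\mathcal D$, every $\hat\tau>2$ can be used, whatever the dimension.

For the unit ball in $\R^3$, the transformation cannot be constant. Suppose it were. After complexification, let $\phi$ be a unit eigenvector with $\A\phi=i\omega\phi$, and put $\psi(\tau)=e^{i\omega\tau}(\T\phi)(\tau)$. Admissibility bounds $\|\C\phi\|$ independently of $\phi$. Equation \eqref{eq:form} then gives
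\[
 \|\psi-S_0(\eps)\psi\|\le M\sqrt\eps\quad\text{for all }\eps>0,
\]
with $M$ independent of $\phi$. By the Kolmogorov--Riesz theorem, all these functions $\psi$ lie in one compact set. Orthonormal eigenvectors for the same $\omega$ give functions at mutual distance at least $\sqrt2/\|\T^{-1}\|$. The multiplicities of the eigenvalues would thus be bounded. This is false, since spherical harmonics of degree $l$ give multiplicity at least $2l+1$.

\section{Conclusion}\label{sec:conclusion}
With time-varying transformations, the scalar transport equation is an observer form for precisely those time-reversible systems with admissible output that are exactly observable and not zero-class. Periodic transformations suffice, and the infimum of the possible transport times is the minimal observability time. In this sense, neither boundary dynamics nor additional space dimensions obstruct a reduction to transport.

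The theorem is an existence result. Its proof uses signals of arbitrarily short duration and gives no useful estimate of the condition number of the transformation. The critical case $\hat\tau=T_0$ is not decided, and systems that are not time-reversible are covered only when they can be rewritten as in the first example. It also remains open for which systems the injection can be given by kernels of bounded variation, as in the HOCF.

\begin{thebibliography}{99}
\bibitem{Luenberger} D.~G. Luenberger, ``Observing the state of a linear system,'' \emph{IEEE Trans. Mil. Electron.}, vol.~8, 1964.
\bibitem{Russell} D.~L. Russell, ``Canonical forms and spectral determination for a class of hyperbolic distributed parameter control systems,'' \emph{J. Math. Anal. Appl.}, vol.~62, 1978.
\bibitem{Woittennek} F.~Woittennek, ``On the hyperbolic observer canonical form,'' in \emph{Proc. 8th Int. Workshop on Multidimensional Systems}, 2013.
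\bibitem{Gehring} N.~Gehring, A.~Irscheid, J.~Deutscher, F.~Woittennek, and J.~Rudolph, ``Control of distributed-parameter systems using normal forms: an introduction,'' \emph{at -- Automatisierungstechnik}, vol.~71, 2023.
\bibitem{MW} L.~Mayer and F.~Woittennek, ``On observer forms for hyperbolic PDEs with boundary dynamics,'' arXiv:2604.03009, 2026.
\bibitem{Ecklebe} S.~Ecklebe and F.~Woittennek, ``On the controller form for linear hyperbolic MIMO systems with dynamic boundary conditions,'' arXiv:2511.13546, 2025.
\bibitem{VKC} R.~Vazquez, M.~Krstic, and J.-M. Coron, ``Backstepping boundary stabilization and state estimation of a $2\times2$ linear hyperbolic system,'' in \emph{Proc. IEEE CDC-ECC}, 2011.
\bibitem{CHO} J.-M. Coron, L.~Hu, and G.~Olive, ``Stabilization and controllability of first-order integro-differential hyperbolic equations,'' \emph{J. Funct. Anal.}, vol.~271, 2016.
\bibitem{CN} J.-M. Coron and H.-M. Nguyen, ``Optimal time for the controllability of linear hyperbolic systems in one-dimensional space,'' \emph{SIAM J. Control Optim.}, vol.~57, 2019.
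\bibitem{HO} L.~Hu and G.~Olive, ``Control of 1D first-order linear hyperbolic systems: a brief survey,'' arXiv:2610.00139, 2026.
\bibitem{Komornik} V.~Komornik, ``Rapid boundary stabilization of linear distributed systems,'' \emph{SIAM J. Control Optim.}, vol.~35, 1997.
\bibitem{Nguyen} H.-M. Nguyen, ``Stabilization of control systems associated with a strongly continuous group,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~32, art.~1, 2026.
\bibitem{XLY} G.~Q. Xu, C.~Liu, and S.~P. Yung, ``Necessary conditions for the exact observability of systems on Hilbert spaces,'' \emph{Systems Control Lett.}, vol.~57, 2008.
\bibitem{JPP} B.~Jacob, J.~R. Partington, and S.~Pott, ``Zero-class admissibility of observation operators,'' \emph{Systems Control Lett.}, vol.~58, 2009.
\bibitem{Andersen} N.~T. Andersen, ``Compact perturbations of reflexive algebras,'' \emph{J. Funct. Anal.}, vol.~38, 1980.
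\bibitem{Larson} D.~R. Larson, ``Nest algebras and similarity transformations,'' \emph{Ann. of Math.}, vol.~121, 1985.
\bibitem{BP} A.~Brown and C.~Pearcy, ``Multiplicative commutators of operators,'' \emph{Canad. J. Math.}, vol.~18, 1966.
\bibitem{Arveson} W.~Arveson, ``Interpolation problems in nest algebras,'' \emph{J. Funct. Anal.}, vol.~20, 1975.
\bibitem{TW} M.~Tucsnak and G.~Weiss, \emph{Observation and Control for Operator Semigroups}. Birkh\"auser, 2009.
\bibitem{Schnaubelt} R.~Schnaubelt, ``Feedbacks for nonautonomous regular linear systems,'' \emph{SIAM J. Control Optim.}, vol.~41, 2002.
\bibitem{Weiss} G.~Weiss, ``Admissibility of unbounded control operators,'' \emph{SIAM J. Control Optim.}, vol.~27, 1989.
\bibitem{BLR} C.~Bardos, G.~Lebeau, and J.~Rauch, ``Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary,'' \emph{SIAM J. Control Optim.}, vol.~30, 1992.
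\end{thebibliography}

\end{document}
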